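# Short proofs for finite-valued quasipolyhedral convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elementary proofs are given of the three principal results of Fajardo, López and Puente on a finite-valued convex function $f$ on $\mathbb R^n$. First, $f$ is quasipolyhedral exactly when it has a representation by affine minorants with a finite, non-empty set of active indices on every non-empty compact set, and such a representation is locally polyhedral. Second, if $f$ is quasipolyhedral and co-finite, then its conjugate is finite-valued, quasipolyhedral and co-finite. Third, if $f$ is quasipolyhedral, its $\varepsilon$-subdifferential at a point is the limit of those of a sequence of polyhedral functions. The last proof also gives the sharp error bound $\varepsilon/r$ for the $r$-th term.

*Keywords:* Quasipolyhedral function; Locally polyhedral system; Conjugate function; $\varepsilon$-subdifferential.

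*Mathematics Subject Classification:* 52A41; 90C34; 90C25.

## 1. Introduction

This paper concerns convex functions $f:\mathbb R^n\to\mathbb R$, $n\ge1$, whose *epigraph*
$$\operatorname{epi}f:=\{(x,\alpha)\in\mathbb R^{n+1}\mid f(x)\le\alpha\}$$
meets every polytope in a polytope. Sets with this property, and functions with such an epigraph, are called *quasipolyhedral*. We are interested in their affine minorants, their *conjugate*
$$f^*(u):=\sup\{\langle u,x\rangle-\alpha\mid(x,\alpha)\in\operatorname{epi}f\},$$
and their *$\varepsilon$-subdifferential*
$$\partial_\varepsilon f(\bar x):=\{u\mid f(x)\ge f(\bar x)+\langle u,x-\bar x\rangle-\varepsilon\text{ for all }x\in\mathbb R^n\},\qquad\varepsilon\ge0,$$
which for $\varepsilon=0$ is the subdifferential $\partial f(\bar x)$.

Klee [8] studied these sets under the name *boundedly polyhedral*. Their link with locally polyhedral systems of linear inequalities is developed in [2] and [6]. Fajardo, López and Puente [5] introduced the corresponding functions, and their principal results are Propositions 4.2, 5.2 and 6.1 of that paper. We prove all three in full, using nothing from [5] or from the theory of semi-infinite systems. The class is studied further in [3] and [4]. We have seen only the abstracts of those two papers, so the comparisons below refer to [5].

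Section 2 fixes the notation and lists the four textbook facts that we use.

Section 3 treats representations. The proof in [5] takes minimal descriptions of truncated epigraphs, shows through their facets that they are nested, passes to a closure, and applies a theorem on tight systems. We take instead the affine functions that agree with $f$ on some non-empty open set. These are the familiar *components* of a piecewise affine function [9]. The closest earlier argument is that of Adeeb and Troitsky [1, Theorem 3.1], who prove local finiteness of the regions of the components without assuming convexity. Here convexity replaces their cell decomposition.

Section 4 treats the conjugate of a co-finite function. The proof in [5] rests on the representation result, on exposed faces and extreme points, on 1-coercivity, and on an argument by contradiction with sequences. We observe that, on a bounded set, $f^*$ is the value of a linear program over one fixed polytope. This localizes the classical reason why polyhedral functions have polyhedral conjugates [10, Theorem 19.2]. A related duality is known for Laguerre tessellations in general position; see [7, Section 3.1.4].

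Section 5 treats the $\varepsilon$-subdifferential. The proof in [5] combines the Brøndsted–Rockafellar theorem with the relative interiors of level sets of a conjugate and a continuity argument. We use one convexity inequality and one separation, and obtain a rate of convergence as well.

## 2. Preliminaries

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex, and $\mathbb B$ is the *closed* Euclidean unit ball. A *polytope* is a bounded, possibly empty, solution set of finitely many linear inequalities.

Let $\ell_t(x)=\langle a_t,x\rangle-b_t$, $t\in T$, be affine functions. The system
$$\sigma=\{\langle a_t,x\rangle-\alpha\le b_t,\ t\in T\}$$
is a *representation* of $f$ if its solution set is $\operatorname{epi}f$, that is, if $f=\sup_{t\in T}\ell_t$. The *active indices* at a point $x$ and on a set $C$ are
$$T(x):=\{t\in T\mid\ell_t(x)=f(x)\},\qquad T(C):=\bigcup_{x\in C}T(x).$$
For a convex set $K$ and $z\in K$, the *cone of feasible directions* is
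$$D_K(z):=\{w\mid z+\lambda w\in K\text{ for some }\lambda>0\}.$$
By convexity, a step $\lambda$ that works may be replaced by any smaller one.

**Definition 2.1** *A representation $\sigma$ of $f$ is locally polyhedral (LOP) if, at each point of $\operatorname{epi}f$, the cone of feasible directions is the polar of the cone generated by the normals of the active inequalities.*

Above the graph no inequality is active and both cones are $\mathbb R^{n+1}$. So the condition amounts to
$$D_{\operatorname{epi}f}(x,f(x))=\{(w,\beta)\mid\langle a_t,w\rangle\le\beta,\ t\in T(x)\}\quad\text{for all }x\in\mathbb R^n.\tag{1}$$

**Definition 2.2** *The function $f$ is co-finite if $\operatorname{epi}f$ contains no non-vertical half-line.*

This is the definition in [10, Section 13]. It is equivalent to the form used in [5], namely that the recession function of $f$ is $+\infty$ away from the origin.

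We use the following facts from [10].

**(F1)** A finite-valued convex function is continuous and satisfies $f^{**}=f$ (Corollary 10.1.1 and Theorem 12.2).

**(F2)** A compact convex set is the convex hull of its extreme points, and polytopes are exactly the convex hulls of finite sets (Corollary 18.5.1 and Theorem 19.1).

**(F3)** An unbounded closed convex set contains a half-line (Theorem 8.4).

**(F4)** If $h\le g$ are finite-valued on $\mathbb R^n$, with $h$ concave and $g$ convex, then some affine function lies between them. Indeed, separate $\{\alpha>g(x)\}$ from $\{\alpha<h(x)\}$ (Theorem 11.3). The hyperplane is not vertical, since both sets project onto $\mathbb R^n$.

## 3. Locally polyhedral representations

**Lemma 3.1** *A finite-valued convex function is quasipolyhedral if and only if, on each bounded set, it is the maximum of finitely many affine functions.*

*Proof.* Let $f$ be quasipolyhedral, let $B\subset\mathbb R^n$ be a closed cube, and choose $M$ with $|f|\le M$ on $B$. Describe the polytope $(\operatorname{epi}f)\cap(B\times[-M,M])$ by finitely many inequalities $\langle a_i,x\rangle+c_i\alpha\le b_i$. For fixed $x\in B$, the solutions $\alpha$ form the interval $[f(x),M]$. Its left endpoint is the largest of the lower bounds imposed on $\alpha$, so
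$$f(x)=\max_{c_i<0}\frac{\langle a_i,x\rangle-b_i}{|c_i|},\qquad x\in B.$$

Conversely, let $Q\subset\mathbb R^{n+1}$ be a polytope, and let $f=\max\{\ell_1,\dots,\ell_k\}$ on its projection to $\mathbb R^n$. Then $Q\cap\operatorname{epi}f$ is cut out of $Q$ by the inequalities $\ell_i(x)\le\alpha$, so it is a polytope. ■

The next statement is [5, Proposition 4.2].

**Proposition 3.1** *A finite-valued convex function $f$ is quasipolyhedral if and only if it has a representation such that*
$$T(C)\text{ is finite and non-empty for every non-empty compact }C\subset\mathbb R^n.\tag{2}$$
*Every representation satisfying (2) is LOP.*

*Proof.* Let $f$ be quasipolyhedral, and let $T$ be the set of affine functions that coincide with $f$ on some non-empty open set. Each $\ell\in T$ is a minorant of $f$, because the convex function $f-\ell$ has $0$ as a local, hence global, minimum value.

Fix an open ball $U$. By Lemma 3.1, $f=\max L$ on $U$ for a finite set $L$ of affine functions, which we choose as small as possible. We claim that $T(U)=L$.

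If $\ell\in L$, then by minimality $\ell$ exceeds all other members of $L$ at some point of $U$. It does so on a neighborhood of that point, where therefore $f=\ell$. Thus $\ell\in T(U)$.

If $\ell\in T(x)$ with $x\in U$, then the convex set $\{f=\ell\}=\{f-\ell\le0\}$ contains $x$ and has an interior point $y$. For small $\lambda>0$, the point $z=x+\lambda(y-x)$ is also interior to this set and lies in $U$. Pick $\ell'\in L$ with $\ell'(z)=f(z)$. Near $z$ we have $\ell'\le f=\ell$, with equality at $z$. Both functions are affine, so $\ell=\ell'\in L$.

The claim shows that $T(U)$ is finite and that each point of $U$ has an active index. Since $U$ is arbitrary, $T$ gives a representation satisfying (2).

Conversely, suppose that a representation satisfies (2). Then each point has an active index, so
$$f=\max_{t\in T(C)}\ell_t\quad\text{on }C\tag{3}$$
for every non-empty compact $C$. By Lemma 3.1, $f$ is quasipolyhedral.

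Finally, take $C=x+\mathbb B$ in (3). The finitely many $\ell_t$ with $t\in T(C)\setminus T(x)$ stay strictly below $f$ near $x$. Hence, for each $w$ and all small $\lambda>0$,
$$f(x+\lambda w)=f(x)+\lambda\max_{t\in T(x)}\langle a_t,w\rangle .$$
So $(w,\beta)$ is feasible at $(x,f(x))$ exactly when this maximum is at most $\beta$, which is (1). ■

The fact that *every* LOP representation forces $f$ to be quasipolyhedral is quoted in [5] from [6, Corollary 5.6.1]; see also [8]. We do not need it later, but include a proof so that the characterization is self-contained.

**Proposition 3.2** *A finite-valued convex function is quasipolyhedral if and only if it has a LOP representation.*

*Proof.* One implication is in Proposition 3.1. Since polar cones are closed, the other follows from this claim: a closed convex set $K\subset\mathbb R^p$ all of whose cones $D_K(z)$ are closed is quasipolyhedral. We use induction on $p$, the case $p=0$ being trivial.

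Fix $z\in K$, and put $D=D_K(z)$ and $B=[-1,1]^p$. If $w\in D$ and $z+2\lambda w\in K$ with $\lambda>0$, then
$$D_D(w)=D+\mathbb Rw=D_K(z+\lambda w),$$
which is closed. For a hyperplane $H$ containing $w$, the cone $D_{D\cap H}(w)=D_D(w)\cap(H-w)$ is then closed too. By induction, $D$ meets each facet of $B$ in a polytope.

Hence $D\cap B$, the convex hull of these polytopes and the origin, is a polytope. Its finitely many vertices are feasible directions at $z$. So, for small $\mu>0$, the set $K\cap(z+\mu B)$ equals the polytope $z+\mu(D\cap B)$.

Now let $Q$ be a polytope. Finitely many such cubes $z+\mu B$ cover the compact set $K\cap Q$, and each meets it in a polytope. Every extreme point of $K\cap Q$ is a vertex of one of these polytopes, so $K\cap Q$ is a polytope by (F2). ■

## 4. Conjugacy in the co-finite case

The following is [5, Proposition 5.2]. Its proof uses only Lemma 3.1 from the previous section.

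**Proposition 4.1** *If $f$ is finite-valued, quasipolyhedral and co-finite, then so is $f^*$.*

*Proof.* The point $(0,f(0))$ gives the value $-f(0)$ in the supremum defining $f^*(u)$. That supremum may therefore be restricted to
$$K(u):=\{(x,\alpha)\in\operatorname{epi}f\mid\langle u,x\rangle-\alpha\ge-f(0)\}.$$
This closed convex set contains no non-vertical half-line, by co-finiteness. It contains no vertical one, since $f(x)\le\alpha\le f(0)+\langle u,x\rangle$ on it. By (F3), it is bounded.

Let $C\subset\mathbb R^n$ be bounded, say $C\subset\operatorname{conv}\{u_1,\dots,u_k\}$. Take a closed cube $Q$ containing $K(u_1),\dots,K(u_k)$, and let $V$ be the vertex set of the polytope $P:=Q\cap\operatorname{epi}f$. The inequality defining $K(u)$ is affine in $u$, so if it fails at every $u_i$, it fails throughout $C$. Thus
$$K(u)\subset K(u_1)\cup\dots\cup K(u_k)\subset P,\qquad u\in C.\tag{4}$$
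Consequently
$$f^*(u)=\max_{(x,\alpha)\in P}\{\langle u,x\rangle-\alpha\}=\max_{(x,\alpha)\in V}\{\langle u,x\rangle-\alpha\},\qquad u\in C.$$
So $f^*$ is finite-valued, and it is quasipolyhedral by Lemma 3.1.

If $\operatorname{epi}f^*$ contains a half-line $\{(u+\lambda y,\beta+\lambda\gamma)\mid\lambda\ge0\}$, then $\langle u+\lambda y,x\rangle-f(x)\le\beta+\lambda\gamma$ for all $x$ and all $\lambda\ge0$. Hence $\langle y,x\rangle\le\gamma$ for all $x$, and $y=0$. Thus $f^*$ is co-finite. ■

The same polytope gives the extreme point representations of [5, Corollary 5.1 and Remark 5.1].

**Corollary 4.1** *Let $f$ be finite-valued, quasipolyhedral and co-finite. The set $E$ of extreme points of $\operatorname{epi}f$ is a countably infinite subset of the graph of $f$. The affine functions $u\mapsto\langle u,x\rangle-\alpha$, $(x,\alpha)\in E$, give a LOP representation of $f^*$ satisfying (2). The same holds with $f$ and $f^*$ interchanged.*

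*Proof.* Keep the notation above, and let $u\in C$. By (4), the maximizers of $\langle u,x\rangle-\alpha$ on $\operatorname{epi}f$ form a non-empty compact face contained in $P$. This face has an extreme point, which belongs to $E$. Moreover, every point of $E$ in this face lies in the finite set $V$. So $E$ gives a representation satisfying (2), which is LOP by Proposition 3.1.

Points above the graph are not extreme. The set $E$ is countable because each cube contains only finitely many of its points. It is infinite because a maximum of finitely many affine functions is not co-finite. For the last assertion, apply all this to $f^*$ and use $f^{**}=f$. ■

## 5. Polyhedral approximation of the $\varepsilon$-subdifferential

We begin with an estimate that needs no polyhedrality. Its proof is the usual separation argument with a concave minorant. The estimate can also be derived from the formula for the support function of $\partial_\varepsilon f(\bar x)$ in [10, Section 23], and we claim no priority for it.

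**Lemma 5.1** *Let $f$ and $g$ be finite-valued convex functions that coincide on $\bar x+r\mathbb B$, where $r>0$. Then, for every $\varepsilon\ge0$,*
$$\partial_\varepsilon f(\bar x)\subset\partial_\varepsilon g(\bar x)+\frac{\varepsilon}{r}\,\mathbb B.$$

*Proof.* We may assume that $\bar x=0$ and $f(0)=g(0)=0$. Let $u\in\partial_\varepsilon f(0)$. Given $x$, put $m=m(x):=\max\{1,\|x\|/r\}$, so that $x/m\in r\mathbb B$. By convexity,
$$g(x)\ge m\,g(x/m)=m\,f(x/m)\ge\langle u,x\rangle-\varepsilon\,m(x).$$
The right-hand side is concave in $x$. By (F4), there are $v\in\mathbb R^n$ and $c\in\mathbb R$ with
$$g(x)\ge\langle v,x\rangle+c\ge\langle u,x\rangle-\varepsilon\,m(x)\quad\text{for all }x.$$
Taking $x=0$ gives $c\ge-\varepsilon$, so $v\in\partial_\varepsilon g(0)$. Taking $x=\lambda(u-v)$ and letting $\lambda\to+\infty$ gives $\|u-v\|\le\varepsilon/r$. ■

The last result is [5, Proposition 6.1], with the error bound (5) added.

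**Proposition 5.1** *Let $f$ be finite-valued and quasipolyhedral, with a representation satisfying (2). For $\bar x\in\mathbb R^n$ and $r=1,2,\dots$, define the polyhedral function*
$$f_r:=\max\{\ell_t\mid t\in T(\bar x+r\mathbb B)\}.$$
*Then, for every $\varepsilon\ge0$,*
$$\partial_\varepsilon f_r(\bar x)\subset\partial_\varepsilon f(\bar x)\subset\partial_\varepsilon f_r(\bar x)+\frac{\varepsilon}{r}\,\mathbb B.\tag{5}$$
*In particular, $\partial f(\bar x)=\partial f_r(\bar x)$ for all $r$, and*
$$\partial_\varepsilon f(\bar x)=\lim_{r\to\infty}\partial_\varepsilon f_r(\bar x)=\operatorname{cl}\bigcup_{r=1}^\infty\partial_\varepsilon f_r(\bar x),$$
*where the limit holds in the Hausdorff distance, and hence in the Painlevé–Kuratowski sense.*

*Proof.* We have $f_r\le f$, with equality on $\bar x+r\mathbb B$ by (3). This gives the first inclusion in (5), and Lemma 5.1 gives the second. The remaining assertions follow by setting $\varepsilon=0$ and by letting $r\to\infty$, since $\partial_\varepsilon f(\bar x)$ is an intersection of closed sets. ■

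**Example 5.1** The radius $\varepsilon/r$ in (5) cannot be reduced. Let $n=1$, $\bar x=0$, $\varepsilon>0$ and $s>r$. Represent $f(x)=\max\{0,\varepsilon(x-s)\}$ by its two affine pieces. Then $f_r=0$ and $\partial_\varepsilon f_r(0)=\{0\}$, whereas $\partial_\varepsilon f(0)=[0,\varepsilon/s]$. The number $s$ may be arbitrarily close to $r$.
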